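\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Li}{\operatorname{Li}_2}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bM}{\bar{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\bar{\mathbf{Q}}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A Short Derivation of the Deterministic Equivalent of the Log-Euclidean Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension, the log-Euclidean distance between two independent sample covariance matrices is close to a deterministic quantity defined by contour integrals. Mestre and Pereira found a closed form for this quantity. This paper gives a short and self-contained proof of their complete formula, in both the oversampled and the undersampled regime. After one integration by parts, the first and second order logarithmic terms reduce to a single integral, which is evaluated by expanding a square and applying Cauchy's formula. The proof also shows that both terms can be written compactly through one scalar function.
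\end{abstract}

\section{Introduction}

Many methods for classifying or clustering multivariate data represent each data set by its covariance matrix, and so require a distance between positive definite matrices. A popular choice is the log-Euclidean metric of \cite{arsigny06}, which is the Frobenius distance between matrix logarithms. In practice the $M\times M$ covariances $\bR_1,\bR_2$ are replaced by sample covariance matrices (SCMs) $\hat{\bR}_1,\hat{\bR}_2$, and one computes
\[
\hat d_M^{LE}=\frac1M\tr\Big[\big(\log\hat{\bR}_1-\log\hat{\bR}_2\big)^2\Big],
\]
where zero eigenvalues, if there are any, are mapped to zero.

When the sample sizes are comparable to $M$, such plug-in distances are inconsistent. One line of work corrects them, see \cite{couillet19} for the affine-invariant metric and \cite{pereiraConsistent} for the log-Euclidean one. Another describes what the uncorrected distances measure. In this direction, Pereira, Mestre and Gregoratti \cite{pereiraTSP} obtained deterministic equivalents for a large family of distances, in the form of contour integrals. Mestre and Pereira \cite{MP} then evaluated these integrals for the log-Euclidean distance. Their result consists of a matrix $\bT$, associated with $\log z$, and a scalar $\alpha$, associated with $\log^2z$. They obtain $\bT$ by summing residues at simple and double poles and reducing the outcome with two auxiliary identities. The harder evaluation of $\alpha$ is left to a separate report \cite{MPreport}, which we have not been able to consult. In related work, Haagerup and M\"oller \cite{HM} express the first two logarithmic moments of a law on $(0,\infty)$ as integrals involving its $S$-transform.

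The purpose of this paper is to prove the whole formula of \cite{MP} with one short computation. We keep three ingredients of the derivation of $\bT$ given there: the change of variable $z\mapsto\omega(z)$ (see also \cite{Mestre08}), the splitting of $\log z$ into two terms, and the removal of one integral by enlarging the contour. The simplification comes from two further steps. First, we integrate by parts before doing anything else. This eliminates the Jacobian, and turns both $\bT$ and $\alpha$ into Cauchy integrals of a quadratic polynomial in $\log z$. Second, we write one of the two terms of $\log z$ as the Cauchy transform of a union of intervals, so that the cross term of the square is immediate. Both devices are classical. Integration by parts is used for logarithmic spectral statistics in \cite{BS04}, and the representation by intervals underlies the Markov--Krein correspondence \cite{Kerov}. Together they give $\alpha$ at no more cost than $\bT$, without summation identities, integration along branch cuts or functional equations of the dilogarithm.

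\section{Observation model and deterministic equivalent}

For $j\in\{1,2\}$, let $\hat{\bR}_j=N_j^{-1}\mathbf Y_j\mathbf Y_j^H$, where $\mathbf Y_1$ and $\mathbf Y_2$ are independent and $\mathbf Y_j$ has size $M\times N_j$. The setting is that of \cite{MP}.

\noindent\textbf{(As1)} $\mathbf Y_j=\bR_j^{1/2}\mathbf X_j$, and the entries of $\mathbf X_j$ are i.i.d., centered and of variance one.

\noindent\textbf{(As2)} $\bR_j=\sum_{m=1}^{\bM_j}\gamma_m^{(j)}\boldsymbol\Pi_m^{(j)}$, with eigenvalues $\gamma_1^{(j)}<\dots<\gamma_{\bM_j}^{(j)}$ and spectral projections $\boldsymbol\Pi_m^{(j)}$ of rank $K_m^{(j)}$. The eigenvalues stay in a fixed compact subset of $(0,\infty)$.

\noindent\textbf{(As3)} $N_j\neq M$, and $M/N_j$ tends to a limit in $(0,\infty)\setminus\{1\}$ as $M\to\infty$.

We omit the index $j$ whenever only one matrix is involved. Consider the rational function
\begin{equation}\label{eq:z}
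z(\omega)=\omega\bigg(1-\frac1N\sum_{m=1}^{\bM}\frac{K_m\gamma_m}{\gamma_m-\omega}\bigg),
\end{equation}
whose derivative is
\[
z'(\omega)=1-\Gamma(\omega),\qquad
\Gamma(\omega)=\frac1N\sum_{m=1}^{\bM}\frac{K_m\gamma_m^2}{(\gamma_m-\omega)^2}.
\]
As usual, $\omega(z)$ denotes the unique solution of $z(\omega)=z$ in the same open half-plane (upper or lower) as $z$ or, for real $z$, the unique real solution with $\Gamma(\omega)<1$. Put
\[
\bQ(z)=\frac{\omega(z)}{z}\big(\bR-\omega(z)\mathbf I_M\big)^{-1}
\]
and, as in \cite[Eq.~(7)]{pereiraTSP},
\begin{align*}
\theta^-&=\inf_M\gamma_1\big(1-\sqrt{M/N}\big)^2>0,\\
\theta^+&=\sup_M\gamma_{\bM}\big(1+\sqrt{M/N}\big)^2.
\end{align*}
Let $\cN$ and $\cZ$ be clockwise simple contours around $[\theta^-,\theta^+]$, such that $\cN$ avoids $(-\infty,0]$ and $\cZ$ also encloses $0$. All logarithms are principal. Writing $T=M^{-1}\tr[\bQ_1(z_1)\bQ_2(z_2)]$, the deterministic equivalent is
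\begin{align}
\bar d_M^{LE}=\frac1{(2\pi\jj)^2}\bigg[&\oint_{\cN_1}\oint_{\cZ_2}T\log^2z_1\,dz_2\,dz_1\nonumber\\
&-2\oint_{\cN_1}\oint_{\cN_2}T\log z_1\log z_2\,dz_2\,dz_1\nonumber\\
&+\oint_{\cZ_1}\oint_{\cN_2}T\log^2z_2\,dz_2\,dz_1\bigg].\label{eq:dbar}
\end{align}

The name refers to the almost sure convergence $\hat d_M^{LE}-\bar d_M^{LE}\to0$, which \cite{MP} quotes from \cite[Cor.~1]{pereiraTSP}. (That corollary uses that the positive eigenvalues of $\hat{\bR}_j$ almost surely lie inside $\cN_j$ for all large $M$.) The convergence motivates (\ref{eq:dbar}) but plays no part in its evaluation. The theorem of \cite{MP} is an exact identity for each fixed $M$, to which we now turn.

\section{The closed form of $\bar d_M^{LE}$}

The two integrals to be computed are
\begin{align}
\bT&=\frac1{2\pi\jj}\oint_{\cN}\log z\;\bQ(z)\,dz,\label{eq:Theta}\\
\alpha&=\frac1{2\pi\jj}\oint_{\cN}\log^2z\;\frac1M\tr\bQ(z)\,dz.\label{eq:alpha}
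\end{align}
The answer involves the zeros of $z(\omega)$. The bracket in (\ref{eq:z}) decreases from $1$ to $-\infty$ on $(-\infty,\gamma_1)$, decreases from $+\infty$ to $-\infty$ between consecutive poles, and equals $1-M/N$ at the origin. Hence the $\bM+1$ zeros of $z(\omega)$ satisfy
\[
\mu_0<\mu_1<\gamma_1<\mu_2<\dots<\mu_{\bM}<\gamma_{\bM},
\]
with $\mu_0=0$ if $N>M$ (oversampled regime) and $\mu_1=0$ if $N<M$ (undersampled regime). Define $\Gamma_0=\Gamma(\mu_0)$ and
\[
a_0=|\mu_0|,\quad a_m=\gamma_m-\mu_0,\quad b_m=\mu_m-\mu_0\quad(m\geq1).
\]
In \cite{MP}, $a_m$ and $b_m$ are called $\gamma_{m,0}$ and $\mu_{m,0}$. Finally, let
\[
\Phi_2(x)=-\int_0^x\frac{\log|1-t|}{t}\,dt,\qquad x>0.
\]
This is the function of the same name in \cite{MP}. Indeed, it is the dilogarithm $\Li(x)$ for $x\leq1$, and for $x\geq1$ it has the same derivative, and the same value at $1$, as $\pi^2/3-\frac12\log^2x-\Li(1/x)$. Sums and products run from $1$ to $\bM$ unless otherwise indicated.

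\begin{theorem}[Mestre and Pereira \cite{MP}]\label{th:main}
We have
\begin{equation}\label{eq:split}
\bar d_M^{LE}=\alpha^{(1)}-\frac2M\tr\big[\bT^{(1)}\bT^{(2)}\big]+\alpha^{(2)}.
\end{equation}
For each of the two matrices, $\bT=\sum_k\beta_k\boldsymbol\Pi_k$ with
\begin{align}
\beta_k={}&\frac{\gamma_k}{a_k}\big[\log a_k+\log(1-\Gamma_0)-1\big]\nonumber\\
&+\sum_{m\neq k}\frac{\gamma_k\log(a_m/a_k)}{\gamma_k-\gamma_m}
-\sum_m\frac{\gamma_k\log(b_m/a_k)}{\gamma_k-\mu_m},\label{eq:betaLong}
\end{align}
and
\begin{align}
\alpha={}&\frac{2\min(N,M)}M+\frac1M\sum_kK_k\big(\log^2a_k-2\log a_k\big)\nonumber\\
&+\frac2M\sum_k\sum_{m\neq k}K_k\log\frac{a_k}{a_m}\log\frac{a_k}{|\gamma_m-\gamma_k|}\nonumber\\
&-\frac2M\sum_k\sum_mK_k\log\frac{a_k}{b_m}\log\frac{a_k}{|\mu_m-\gamma_k|}\nonumber\\
&+\frac2M\sum_k\sum_mK_k\Big[\Phi_2\Big(\frac{a_m}{a_k}\Big)-\Phi_2\Big(\frac{b_m}{a_k}\Big)\Big]+\alpha_*.\label{eq:alphaLong}
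\end{align}
If $N>M$, the last term is
\begin{align}
\alpha_*=\Big(\frac NM-1\Big)\Big[&2\log\Big(1-\frac MN\Big)-\log^2\Big(1-\frac MN\Big)\nonumber\\
&+\sum_m\big(\log^2\gamma_m-\log^2\mu_m\big)\Big],\label{eq:os}
\end{align}
and if $N<M$ it is
\begin{align}
\alpha_*={}&\Big(1-\frac NM\Big)\bigg[2\log a_0-\log^2a_0\nonumber\\
&-2\log a_0\log\Big(\frac MN-1\Big)\nonumber\\
&-2\sum_m\Big[\Phi_2\Big(\frac{a_m}{a_0}\Big)-\Phi_2\Big(\frac{b_m}{a_0}\Big)\Big]\nonumber\\
&+2\sum_m\log a_m\log\frac{a_0}{\gamma_m}
-2\sum_{m\geq2}\log b_m\log\frac{a_0}{\mu_m}\bigg].\label{eq:us}
\end{align}
\end{theorem}

The proof, given in the Appendix, produces these formulas in a much shorter form. Let $E=\bigcup_m[b_m,a_m]$, a disjoint union of intervals in $(0,\infty)$, and for $a>0$ put
\begin{align}
D(a)&=\int_E\frac{\log y-\log a}{y-a}\,dy,\label{eq:D}\\
H(a)&=\log^2a-2\log a+2+2D(a).\label{eq:H}
\end{align}
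At the origin, define separately
\begin{equation}\label{eq:H0}
H(0)=\int_E\frac{2\log y-2}{y}\,dy-\log^2(1-\Gamma_0).
\end{equation}
With the convention $K_0=N-M$, we will show that in both regimes
\begin{align}
\beta_k&=\gamma_k\Big(\frac{\log a_k}{a_k}+D'(a_k)\Big),\label{eq:betaShort}\\
\alpha&=\frac1M\sum_{k=0}^{\bM}K_kH(a_k).\label{eq:alphaShort}
\end{align}
Thus the regime-dependent term is the contribution of a fictitious eigenvalue $\gamma_0=0$ with signed multiplicity $N-M$. Formulas (\ref{eq:betaLong})--(\ref{eq:us}) follow by inserting an antiderivative in (\ref{eq:D}).

\section{Evaluation for white observations}

As an illustration, take $\bR=\mathbf I_M$ and $c=M/N<1$. Then $a_1=1$, $E=[1-c,1]$ and $D(1)=\Li(c)$. With $\ell=\log(1-c)$, formulas (\ref{eq:betaShort}) and (\ref{eq:alphaShort}) give
\begin{align*}
\beta_1&=-1-\frac{1-c}{c}\,\ell,\\
\alpha&=2+2\Li(c)+2\,\frac{1-c}{c}\,(\ell-\ell^2).
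\end{align*}
The first is the familiar mean of $\log x$ under the Marchenko--Pastur law. The second behaves as $c+\frac56c^2+O(c^3)$ for small $c$. This agrees with the Taylor expansion of $\log^2x$ at $x=1$, since the central moments of orders two, three and four of that law are $c$, $c^2$ and $2c^2+c^3$. For two white samples of equal size we find $\bar d_M^{LE}=2(\alpha-\beta_1^2)$, which tends to $2+2\pi^2/3$ as $c\uparrow1$ although the true distance is zero.

\section{Conclusions}

The closed form found by Mestre and Pereira follows from one integration by parts and one Cauchy integral. The function $D$ gives the scalar term, and its derivative gives the matrix term. In this computation the two sampling regimes differ only in whether the point $a_0$ lies inside or outside the contour.

\section*{Appendix\\Derivation of the expressions for $\bT$ and $\alpha$}

\subsection{The contour}

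The following properties of $\omega(z)$ are standard, see \cite{SC95,Mestre08}. We include a proof so that nothing needs to be imported.

\begin{lemma}\label{lem:omega}
The function $\omega(z)$ is holomorphic outside $[\theta^-,\theta^+]$ and tends to infinity with $z$. It maps $(0,\theta^-)$ into $(\mu_0,\mu_1)$, and $(\theta^+,\infty)$ into $(\gamma_{\bM},\infty)$.
\end{lemma}

\begin{IEEEproof}
Let $\omega_-=\gamma_1(1-\sqrt{M/N})$ and $\omega_+=\gamma_{\bM}(1+\sqrt{M/N})$. The map $\gamma\mapsto\omega\gamma/(\omega-\gamma)$ increases on each side of $\omega$. Replacing every $\gamma_m$ in (\ref{eq:z}) by $\gamma_1$, respectively by $\gamma_{\bM}$, therefore gives $z(\omega_-)\geq\theta^-$ and $z(\omega_+)\leq\theta^+$. Moreover, $z(\omega)$ is concave on $(-\infty,\gamma_1)$, convex on $(\gamma_{\bM},\infty)$ and asymptotic to $\omega$ at infinity. So each $x<\theta^-$ is attained with positive slope to the left of $\omega_-$, and each $x>\theta^+$ with positive slope to the right of $\omega_+$. This proves the last claim, because on $(-\infty,\gamma_1)$ we have $z(\omega)>0$ only between $\mu_0$ and $\mu_1$. Next,
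\[
\operatorname{Im}z(\omega)=\bigg(1-\frac1N\sum_m\frac{K_m\gamma_m^2}{|\gamma_m-\omega|^2}\bigg)\operatorname{Im}\omega,
\]
so $\omega(z)$ is exactly the solution lying in the open set where this bracket is positive. On that set $|\Gamma|<1$, hence $z'\neq0$, and the inverse function theorem gives holomorphy. The set stays away from the poles $\gamma_m$, so $z\to\infty$ forces $\omega(z)\to\infty$.
\end{IEEEproof}

In particular, $\bQ$ is holomorphic outside $\cZ$ and $z\bQ(z)\to-\mathbf I_M$ at infinity. Hence $\frac1{2\pi\jj}\oint_{\cZ}\bQ(z)\,dz=\mathbf I_M$, which turns (\ref{eq:dbar}) into (\ref{eq:split}).

We may take $\cN$ to be a circle centered on the real axis. Let $\cC$ be its image under the injective map $z\mapsto\zeta=\omega(z)-\mu_0$, with the orientation reversed. This map preserves the upper and lower half-planes. By Lemma~\ref{lem:omega}, $\cC$ is thus a counterclockwise simple contour that meets the real axis once in $(0,b_1)$, once in $(a_{\bM},\infty)$, and nowhere else. It encloses $E$ and leaves $(-\infty,0]$ outside. From now on $\omega=\zeta+\mu_0$ and $z=z(\omega)$ are regarded as functions of $\zeta$.

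\subsection{A single Cauchy integral}

\begin{lemma}\label{lem:key}
For a monic quadratic polynomial $p$, let
\[
I_p(a)=\frac1{2\pi\jj}\oint_{\cC}\frac{p(\log z)}{\zeta-a}\,d\zeta.
\]
Then $I_p(a)=p(\log a)+2D(a)$ for real $a$ inside $\cC$, and
\[
I_p(0)=\int_E\frac{p'(\log y)}{y}\,dy-\log^2(1-\Gamma_0).
\]
\end{lemma}

\begin{IEEEproof}
Factoring (\ref{eq:z}) according to its zeros and poles,
\begin{equation}\label{eq:product}
z=\zeta\prod_m\frac{\zeta-b_m}{\zeta-a_m}=\zeta e^{L(\zeta)},\quad
L(\zeta)=\int_E\frac{dy}{\zeta-y}.
\end{equation}
Differentiating at $\zeta=0$ shows that
\begin{equation}\label{eq:L0}
L(0)=\sum_m\log\frac{b_m}{a_m}=\log(1-\Gamma_0).
\end{equation}
On $\cC$ we have $\log z=\log\zeta+L(\zeta)$, since both sides are continuous logarithms of $z$ and are real where $\cC$ meets the real axis. Therefore
\[
p(\log z)=p(\log\zeta)+p'(\log\zeta)L(\zeta)+L(\zeta)^2.
\]
Here $\log\zeta$ is holomorphic inside $\cC$, while $L$ is holomorphic outside $\cC$ and is $O(1/\zeta)$ at infinity.

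Let $a$ be inside $\cC$. The first term contributes $p(\log a)$ by Cauchy's formula. The third contributes $0$, as we see by expanding the contour to infinity. In the second we insert the definition of $L$ and exchange the integrals over the disjoint compact sets $\cC$ and $E$. For $y\in E\setminus\{a\}$ the inner integral is
\[
\frac1{2\pi\jj}\oint_{\cC}\frac{p'(\log\zeta)\,d\zeta}{(\zeta-a)(\zeta-y)}
=2\,\frac{\log y-\log a}{y-a},
\]
so this term contributes $2D(a)$.

The point $a=0$ is outside $\cC$. Now the first term contributes $0$, and the inner integral of the second is $p'(\log y)/y$. The third contributes $-L(0)^2$, because the expanding contour crosses the pole at $0$.
\end{IEEEproof}

\subsection{Integration by parts}

By the spectral decomposition of $\bR$, the integral (\ref{eq:Theta}) equals $\sum_k\beta_k\boldsymbol\Pi_k$, where (recall the reversed orientation)
\begin{align*}
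\beta_k&=\frac1{2\pi\jj}\oint_{\cC}\frac{\omega}{\omega-\gamma_k}\,d\Big(\frac{\log^2z}2\Big)\\
&=\frac{\gamma_k}2\cdot\frac1{2\pi\jj}\oint_{\cC}\frac{\log^2z}{(\zeta-a_k)^2}\,d\zeta.
\end{align*}
This is $\frac12\gamma_kI_p'(a_k)$ for $p(x)=x^2$, so Lemma~\ref{lem:key} gives (\ref{eq:betaShort}).

For $\alpha$, we rewrite (\ref{eq:z}) in two ways:
\[
\tr\bQ(z)=\frac{N-M}z-\frac N\omega,\qquad
\frac{Nz}{\omega^2}=\sum_{k=0}^{\bM}\frac{K_k}{\zeta-a_k}.
\]
The term $(N-M)/z$ contributes nothing to (\ref{eq:alpha}), since $z^{-1}\log^2z$ is holomorphic inside $\cN$. Take $p(x)=x^2-2x+2$, so that $z\,p(\log z)$ is an antiderivative of $\log^2z$. Then
\begin{align*}
M\alpha&=\frac1{2\pi\jj}\oint_{\cC}\frac N\omega\,d\big(z\,p(\log z)\big)\\
&=\frac1{2\pi\jj}\oint_{\cC}\frac{Nz}{\omega^2}\,p(\log z)\,d\zeta
=\sum_{k=0}^{\bM}K_kI_p(a_k).
\end{align*}
The points $a_1,\dots,a_{\bM}$ are inside $\cC$. So is $a_0=b_1$ if $N<M$, whereas $a_0=0$ if $N>M$. In every case Lemma~\ref{lem:key} gives $I_p(a_k)=H(a_k)$, which proves (\ref{eq:alphaShort}).

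\subsection{The expanded expressions}

It remains to write out (\ref{eq:betaShort}) and (\ref{eq:alphaShort}). Substituting $y=at$ in (\ref{eq:D}) gives
\[
D(a)=\sum_m\Big[F\Big(\frac{a_m}a\Big)-F\Big(\frac{b_m}a\Big)\Big],\quad
F(x)=\int_0^x\frac{\log t}{t-1}\,dt.
\]
By the chain rule and by integration by parts, respectively,
\begin{align}
\frac{\partial}{\partial a}F\Big(\frac ya\Big)&=\Big(\frac1{a-y}-\frac1a\Big)\log\frac ya,\label{eq:dF}\\
F\Big(\frac ya\Big)&=\Phi_2\Big(\frac ya\Big)+\log\frac ay\,\log\frac a{|y-a|}.\label{eq:F}
\end{align}
At $y=a$ the right-hand sides are read as $-1/a$ and $\Phi_2(1)$.

Inserting (\ref{eq:dF}) in (\ref{eq:betaShort}) and using (\ref{eq:L0}) gives (\ref{eq:betaLong}).

Inserting (\ref{eq:F}) in the terms $k\geq1$ of (\ref{eq:alphaShort}) gives the constant $2$ and the four sums in (\ref{eq:alphaLong}). The remaining term is $(N/M-1)H(a_0)$.

If $N>M$, then $a_m=\gamma_m$, $b_m=\mu_m$ and $\Gamma_0=M/N$. By (\ref{eq:L0}), the integral in (\ref{eq:H0}) equals $\sum_m(\log^2\gamma_m-\log^2\mu_m)+2\log(1-M/N)$. So the remaining term is (\ref{eq:os}).

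If $N<M$, then $b_1=a_0$, $a_m-a_0=\gamma_m$ and $b_m-a_0=\mu_m$, so (\ref{eq:F}) gives
\begin{align*}
D(a_0)={}&\sum_m\Big[\Phi_2\Big(\frac{a_m}{a_0}\Big)-\Phi_2\Big(\frac{b_m}{a_0}\Big)\Big]\\
&-\sum_m\log a_m\log\frac{a_0}{\gamma_m}+\sum_{m\geq2}\log b_m\log\frac{a_0}{\mu_m}\\
&+\log a_0\,\log\frac{a_0\prod_{m\geq2}\mu_m}{\prod_m\gamma_m}.
\end{align*}
By (\ref{eq:product}), the last fraction is the value of $-z'(\omega)$ at $\omega=0$, namely $M/N-1$. The remaining term is therefore (\ref{eq:us}) plus $2(N/M-1)$, and this changes the constant $2$ into $2N/M$. The proof of Theorem~\ref{th:main} is complete.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{arsigny06}
V.~Arsigny, P.~Fillard, X.~Pennec, and N.~Ayache, ``Log-Euclidean metrics for fast and simple calculus on diffusion tensors,'' \emph{Magnetic Resonance in Medicine}, vol.~56, no.~2, pp.~411--421, 2006.

\bibitem{couillet19}
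R.~Couillet, M.~Tiomoko, S.~Zozor, and E.~Moisan, ``Random matrix-improved estimation of covariance matrix distances,'' \emph{Journal of Multivariate Analysis}, vol.~174, p.~104531, 2019.

\bibitem{pereiraConsistent}
R.~Pereira, X.~Mestre, and D.~Gregoratti, ``Consistent estimation of a class of distances between covariance matrices,'' arXiv:2409.11761, 2024.

\bibitem{pereiraTSP}
R.~Pereira, X.~Mestre, and D.~Gregoratti, ``Asymptotics of distances between sample covariance matrices,'' \emph{IEEE Transactions on Signal Processing}, vol.~72, 2024, arXiv:2312.14584.

\bibitem{MP}
X.~Mestre and R.~Pereira, ``Deterministic equivalent of the log-Euclidean distance between sample covariance matrices,'' arXiv preprint, Aug. 2024.

\bibitem{MPreport}
X.~Mestre and R.~Pereira, ``Asymptotics of the log-Euclidean distance between sample covariance matrices,'' online report, 2024, as cited in \cite{MP}.

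\bibitem{HM}
U.~Haagerup and S.~M\"oller, ``The law of large numbers for the free multiplicative convolution,'' arXiv:1211.4457, 2012.

\bibitem{Mestre08}
X.~Mestre, ``On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices,'' \emph{IEEE Transactions on Signal Processing}, vol.~56, no.~11, pp.~5353--5368, 2008.

\bibitem{BS04}
Z.~D. Bai and J.~W. Silverstein, ``CLT for linear spectral statistics of large-dimensional sample covariance matrices,'' \emph{Annals of Probability}, vol.~32, no.~1A, pp.~553--605, 2004.

\bibitem{Kerov}
S.~Kerov, ``Interlacing measures,'' in \emph{Kirillov's Seminar on Representation Theory}, Amer. Math. Soc. Transl. Ser.~2, vol.~181, 1998, pp.~35--83.

\bibitem{SC95}
J.~W. Silverstein and S.-I. Choi, ``Analysis of the limiting spectral distribution of large dimensional random matrices,'' \emph{Journal of Multivariate Analysis}, vol.~54, no.~2, pp.~295--309, 1995.

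\end{thebibliography}

\end{document}
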